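# Family-Independent Language Learning from I.I.D. Input Requires Indirect Negative Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Identification in the limit from positive data is studied when the input strings are drawn independently from an unknown member of an arbitrary class of distributions. A learner is called *general* if it is a single algorithm that works for every countable family of languages, recursive or not, and consults the family through membership queries. A known lower bound on the probabilities of strings makes general learning possible, because the absence of a string then counts as evidence against it. A converse is established. A general learner that succeeds with probability greater than 1/2 exists if and only if an algorithm with no access to any family can give each string a deadline so that, with probability one, all but finitely many strings of the language appear on time. Equivalently, lower bounds can be estimated from the input, and the window-based learner of Kapur and Bilardi then succeeds with probability one. Probability greater than $1/(k+1)$ is attainable exactly when the class splits into $k$ parts that have deadlines. If the class contains the finitely supported distributions and is closed under conditioning, a single computable lower bound, valid with finitely many exceptions, is necessary and sufficient for general learning with probability one. For stationary ergodic input, in contrast, a general learner can exist without deadlines, although one that tests each language in isolation cannot.

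## 1 Introduction

Gold [Gol67] showed that every indexed family of recursive languages can be identified from an *informant*, which labels each string as grammatical or not. From positive data alone, even very simple families cannot be identified. The families that can were characterized by Angluin [Ang80], and random sampling adds none when the distribution is arbitrary [Ang88]. The usual remedy is to restrict the distribution and to appeal to *indirect negative evidence*: a string that should have been heard by now, and has not been, is taken to be ungrammatical.

Several results show that this remedy suffices. Horning [Hor69], Osherson, Stob and Weinstein [OSW86], and Angluin [Ang88] give the learner procedures for computing the candidate distributions. Kapur and Bilardi [KB92a] need only a computable lower bound on the probabilities. Their learner examines one language at a time, waits for each of its strings during a window of suitable length, and ignores the structure of the family. Clark and Lappin [CL09] use lower bounds to simulate membership queries to the target.

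These results leave open whether indirect negative evidence is *necessary*. A probabilistic assumption might help in some other way, for example by letting the learner compare competing hypotheses, without ever revealing which strings are ungrammatical.

We settle this question for independent, identically distributed (i.i.d.) input and *general* learners. A general learner is one algorithm that must handle every countable family of arbitrary languages, given a membership oracle for the family. This is the form of access used by Kleinberg and Mullainathan [KM24] for language generation. We prove that, whatever the class of distributions, a general learner can be converted into an algorithm that recovers an informant from the positive data, with finitely many errors. For a fixed family, it is immediate that the guesses of a successful learner supply such an informant. The point of the theorem is that the family can be eliminated: the recovering algorithm is given no hypotheses at all. It follows that the window-based learner, with window lengths estimated from the input, succeeds whenever any general learner does so with probability greater than 1/2.

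The proof first applies a locking argument, in the spirit of Blum and Blum [BB75], to the space of *families*. This confines the target to a compact set of candidates, from which the target is then computed. The passage from convergence to closed conditions on the distribution follows Dembo and Peres [DP94]. Removing a search over a compact set when the answer is unique is a familiar device in computable analysis; see Brattka, de Brecht and Pauly [BBP12]. Our result for smaller probabilities of success parallels Pitt's theorem on teams [Pit89] and the decomposition of list-identifiable families by Charikar, Pabbaraju and Tewari [CPT25]. Those results split a fixed class of targets into learnable parts, whereas ours splits the probabilistic assumption into parts that supply an informant. Charikar, Kleinberg and Pabbaraju [CKP26] study annotations of the input that are independent of the family, but they allow the learner to depend on it.

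In Section 2, we give the definitions. In Section 3, we obtain learners from negative evidence by adapting the construction of [KB92a]. In Section 4, we prove the converse and state the main theorems.

In Section 5, we vary the hypotheses. When the targets are infinite and co-infinite, the converse holds even if the learner need only handle finite families and families of pairwise incomparable languages. It also holds for general learners that can test inclusions within the family. Under two closure conditions on the class of distributions, the computable lower bound assumed in [KB92a] turns out to be necessary. In Section 6, we show that the equivalence fails if cofinite hypotheses are excluded, and that it fails for stationary ergodic input.

## 2 Model

We identify strings with the positive integers $\mathbb N$ and write $[n]=\{1,\dots,n\}$. A *language* is any subset of $\mathbb N$. A *family* is any sequence $F=(F_1,F_2,\dots)$ of languages, possibly with repetitions. Sets of languages, of tuples of languages, and of families carry the product topology, in which the full spaces are compact and metrizable.

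For a probability distribution $p$ on $\mathbb N$, let $L(p)$ be its support. A *text* for $p$ is a sequence $t=t_1,t_2,\dots$ of independent samples from $p$. We write $\bar t_n$ for its first $n$ terms, $content(\bar t_n)$ for the set of these terms, and $\tau_x$ for the time at which $x$ first occurs ($\infty$ if it never does). Throughout, $\mathcal C$ is an arbitrary set of distributions, which represents what is assumed about the input. "With probability one" is abbreviated w.p.o.

A *learner* $M$ is an oracle Turing machine that reads one string at each stage and then outputs an index, or 0 for no guess. It may toss coins and ask questions of the form "is $x\in F_i$?". Let $s_M(F,p)$ be the probability that, on a text for $p$, it completes every stage and its outputs converge to an index $i$ with $F_i=L(p)$.

**Definition 1** A learner $M$ is *general for $\mathcal C$ with probability greater than $\theta$* if $s_M(F,p)>\theta$ for every $p\in\mathcal C$ and every family $F$ that contains $L(p)$. The phrases "with probability at least $\theta$" and "w.p.o." are understood similarly.

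The learner may be designed with full knowledge of $\mathcal C$, but it knows $F$ only through queries. Learners that receive descriptions of distributions along with the family, as in [Hor69, Ang88], are outside this definition.

The next notion is the recognizer of [KB92a], restricted so that it sees only the language being tested.

**Definition 2** An *isolated recognizer* for $\mathcal C$ is a deterministic machine $R$ with an oracle for one language $A$. It completes every stage on every input, with output 0 or 1. For every $p\in\mathcal C$ and every $A$, w.p.o., $R^A$ outputs finitely many 0's if $A=L(p)$, and infinitely many otherwise.

We now formalize indirect negative evidence. Neither of the following definitions involves a family.

**Definition 3** A *deadline rule* $D$ is a recursive predicate of a string $x$ and a finite sequence $\bar t_n$. We write $D(t,x)$ for the least $n\ge1$ at which it holds. It is a deadline rule *for $\mathcal C$* if, for every $p\in\mathcal C$, w.p.o.,

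1. $D(t,x)$ is finite for every string $x$;
2. $\tau_x\le D(t,x)$ for all but finitely many $x\in L(p)$.

A deadline rule supplies an informant. Declare $x$ ungrammatical if it has not appeared by its deadline, and withdraw the declaration if it appears later. Every ungrammatical string is eventually declared, and only finitely many declarations are ever withdrawn.

**Definition 4** A *lower-bound estimator* is an algorithm that, given $x$, decides after each string of the text whether to stop. On stopping, it outputs a positive rational $q(t,x)$. It is an estimator *for $\mathcal C$* if, for every $p\in\mathcal C$, w.p.o., it stops for every $x$, and $q(t,x)\le p(x)$ for all but finitely many $x\in L(p)$.

## 3 Deadlines and Windows

We begin with the implications that lead from negative evidence to learning.

**Proposition 1** *If $\mathcal C$ has a deadline rule, it has a lower-bound estimator.*

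**Proof:** Put $q(t,x)=1/(x^2D(t,x))$. For $x\in L(p)$, the union bound gives $\Pr[\tau_x<1/(x^2p(x))]\le 1/x^2$. By the Borel–Cantelli lemma, w.p.o.,

$$p(x)\ge \frac1{x^2\tau_x}\quad\text{for all but finitely many }x\in L(p).\tag{1}$$

The right side is at least $q(t,x)$ whenever $\tau_x\le D(t,x)$. ∎

Figure 1 shows the window-based scheme of [KB92a], with estimates in place of known bounds. The estimator is always applied to the text from its beginning. A window for $u$ *fails* if $u$ does not occur in it. The output is 0 at the last stage of each failed window and at each stage $n$ with $content(\bar t_n)\not\subseteq A$. At all other stages it is 1.

```
for u := 1, 2, 3, ... do
    begin
        read one string;
        if u ∈ A then
            begin
                read on until q(t,u) is available;
                repeat
                    read a window of ⌈u / q(t,u)⌉ further strings
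                until u occurs in the window
            end
    end.
```

Figure 1: The window-based recognizer $R^A$

**Proposition 2** *Given a lower-bound estimator for $\mathcal C$, the machine of Figure 1 is an isolated recognizer for $\mathcal C$. Any isolated recognizer for $\mathcal C$ yields a deterministic learner that is general for $\mathcal C$ w.p.o.*

**Proof:** Let $p\in\mathcal C$ and $L=L(p)$. If $L\not\subseteq A$, then w.p.o. the output is eventually always 0. If $L\subsetneq A$, the main loop never passes the least string of $A\setminus L$. Since all estimates become available w.p.o., infinitely many windows fail.

Suppose $A=L$. The start and the length of a window are determined by the strings that precede it. Given those strings, a window for $u$ therefore fails with probability $(1-p(u))^{\lceil u/q(t,u)\rceil}$. This is at most $1-p(u)$, so w.p.o. each $u$ causes finitely many failures. Moreover, the probability that $q(t,u)\le p(u)$ and the first window for $u$ fails is at most $e^{-u}$. By the Borel–Cantelli lemma and Definition 4, w.p.o. only finitely many strings cause any failure.

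The second assertion uses the reduction of [KB92a]. The learner goes through the indices $1,1,2,1,2,3,\dots$. It guesses the current index $i$ until a stage at which $R^{F_i}$, run on the whole text, outputs 0, and then it advances. W.p.o., all of the countably many recognizers $R^{F_i}$ behave as required. In that case no wrong index is kept forever. Nor can the learner advance forever, since it would reach a correct index after the last 0 of that index. ∎

## 4 Locks

We turn to the converse. Fix $k\ge1$, let $\theta=1/(k+1)$, and let $M$ be a learner.

We first bound the information used at each stage. Replace $M$ by the machine that, at stage $n$, simulates $M$ for $n$ steps and outputs its latest guess, using the same sequence of coins at all stages. The simulation is broken off if $M$ tries to read more than $n$ strings, to read a string greater than $n$, or to ask whether $x\in F_i$ with $\max(i,x)>n$. The new machine succeeds whenever the old one does.

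A *table* of size $n$ is an $n\times n$ binary matrix. The table $F|n$ records whether $x\in F_i$ for $i,x\le n$, and $F$ is said to *extend* it. Let $\pi_n(p,F,i)$ be the probability that $M$ outputs $i$ at stage $n$. This is a polynomial in $p(1),\dots,p(n)$, with rational coefficients computable from $F|n$ and $i$. Furthermore,

$$|\pi_n(p,F,i)-\pi_n(p',F,i)|\le n^2\max_{x\le n}|p(x)-p'(x)|.\tag{2}$$

Indeed, once all strings above $n$ are merged, the total variation distance between $p$ and $p'$ is at most $\sum_{x\le n}|p(x)-p'(x)|$. Taking $n$ independent samples multiplies this bound by at most $n$. Finally, by Fatou's lemma, $\liminf_n\pi_n(p,F,i)$ is at least the probability of convergence to $i$.

**Definition 5** A *lock of rank* $r\ge0$ is a tuple $\ell=(\sigma,i_1,\dots,i_r,m)$, where $\sigma$ is a table, $i_1,\dots,i_r$ are distinct row numbers of $\sigma$, and $m\ge1$. For a tuple of languages $\mathbf A=(A_1,\dots,A_r)$, let $X_\ell(\mathbf A)$ be the set of families that extend $\sigma$ and have $F_{i_a}=A_a$ for all $a$. Let $K_\ell(p)$ be the set of tuples $\mathbf A$ such that, for every $a\le r$,

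- (K1) $A_a$ agrees with row $i_a$ of $\sigma$;
- (K2) $L(p)\subseteq A_a$;
- (K3) $\pi_s(p,F,i_a)\ge\theta+1/m$ for all $s\ge m$ and all $F\in X_\ell(\mathbf A)$.

Thus a tuple is in $K_\ell(p)$ when the learner keeps guessing each of its members with substantial probability, however the rest of the family is filled in. A lock is a finite object, and the locks of each rank can be enumerated. For a lock of rank 0, $K_\ell(p)$ consists of the empty tuple.

The main step is that a tuple which omits the target can always be enlarged.

**Proposition 3** *Let $M$ be general for $\mathcal C$ with probability greater than $\theta$, and let $p\in\mathcal C$. Suppose that $\ell$ has rank $r$, that $\mathbf A\in K_\ell(p)$, and that no $A_a$ equals $L(p)$. Then $(A_1,\dots,A_r,L(p))\in K_{\ell'}(p)$ for some lock $\ell'$ of rank $r+1$.*

**Proof:** Write $L=L(p)$ and $\ell=(\sigma,i_1,\dots,i_r,m)$. Choose an index $i$ greater than the size of $\sigma$, and put

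$$X=\{F\in X_\ell(\mathbf A):F_i=L\}.$$

This is a nonempty compact space. For $j\notin\{i_1,\dots,i_r,i\}$, let $Z_j=\{F\in X:F_j=L\}$. Each $Z_j$ is closed and nowhere dense in $X$, because $X$ prescribes only finitely many entries of row $j$. For $m'\ge m$, let

$$Y_{m'}=\{F\in X:\ \pi_s(p,F,i)\ge\theta+1/m'\text{ for all }s\ge m'\}.$$

Each $Y_{m'}$ is closed, because $\pi_s$ depends on $F$ only through $F|s$.

If $F\in X$ lies in no $Z_j$, then $i$ is the only index of $L$ in $F$. The learner converges to it with probability greater than $\theta$, so $F$ lies in some $Y_{m'}$. Thus the sets $Z_j$ and $Y_{m'}$ cover $X$. By the Baire category theorem, some $Y_{m'}$ has nonempty interior in $X$.

Hence there are $F^0\in X$ and $N\ge i$ such that every member of $X$ extending $\sigma'=F^0|N$ is in $Y_{m'}$. Let $\ell'=(\sigma',i_1,\dots,i_r,i,m')$. The enlarged tuple clearly satisfies (K1) and (K2). Its set of families is contained in $Y_{m'}$, which gives (K3) for the new index. That set is also contained in $X_\ell(\mathbf A)$, and $m'\ge m$, which gives (K3) for the old indices. ∎

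**Definition 6** A distribution $p$ is *determined at rank* $r\ge1$ if $K_\ell(p)\ne\emptyset$ for some lock $\ell$ of rank $r$, and $A_1\cap\dots\cap A_r=L(p)$ for every such lock and every $\mathbf A\in K_\ell(p)$.

**Corollary 1** *If $M$ is general for $\mathcal C$ with probability greater than $1/(k+1)$, then each $p\in\mathcal C$ is determined at some rank $r\le k$.*

**Proof:** Suppose $\ell$ has rank $r$ and $K_\ell(p)\neq\emptyset$. Different outputs at one stage are disjoint events, so (K3) gives $r(\theta+1/m)\le1$, and hence $r\le k$. Take the largest rank $r$ of such a lock. Proposition 3, applied to the empty tuple, shows that $r\ge1$. By Proposition 3 and maximality, every tuple in a set $K_\ell(p)$ of rank $r$ has $L(p)$ as a member. By (K2), its intersection is $L(p)$. ∎

It remains to approximate the sets $K_\ell(p)$ from the text. Let $\hat p_n$ be the empirical distribution of $\bar t_n$. Call a text *typical* for $p$ if it contains exactly the strings of $L(p)$ and

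$$\max_{x\le n}|\hat p_n(x)-p(x)|\le n^{-1/3}$$

for all large $n$. By Hoeffding's inequality, this bound fails at $n$ with probability at most $2n\exp(-2n^{1/3})$. These probabilities are summable, so the text is typical w.p.o.

Let $S_{\ell,n}$ be the set of tuples $\mathbf A$ that satisfy (K1) and, for every $a$, satisfy $content(\bar t_n)\subseteq A_a$ and

$$\pi_s(\hat p_n,F,i_a)\ge\theta+\frac1m-s^2n^{-1/3}\qquad\text{for all } m\le s\le n,\ F\in X_\ell(\mathbf A).\tag{3}$$

These conditions involve only a computable initial segment of each $A_a$, and only finitely many tables. So $S_{\ell,n}$ can be computed from $\bar t_n$ as a finite list of tuples of initial segments.

**Proposition 4** *On a text typical for $p$, the following hold for every lock $\ell$.*

(i) *$K_\ell(p)\subseteq S_{\ell,n}$ for all large $n$.*

(ii) *If $U$ is open and $K_\ell(p)\subseteq U$, then $S_{\ell,n}\subseteq U$ for all large $n$.*

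**Proof:** Part (i) follows from (2) and typicality.

For (ii), the complement of $U$ is compact. It therefore suffices to give each $\mathbf A\notin K_\ell(p)$ a neighborhood that is disjoint from $S_{\ell,n}$ for all large $n$. If $\mathbf A$ violates (K1), so do all nearby tuples. If some $x\in L(p)$ is missing from $A_a$, then all tuples with this defect are excluded once $x$ has occurred.

Otherwise, there are $a$, $s\ge m$, $F\in X_\ell(\mathbf A)$ and $\delta>0$ with $\pi_s(p,F,i_a)=\theta+1/m-\delta$. Let $\mathbf A'$ agree with $\mathbf A$ up to the larger of $s$ and the size of $\sigma$. Substituting $\mathbf A'$ for $\mathbf A$ in $F$ gives a family $F'\in X_\ell(\mathbf A')$ with $F'|s=F|s$. By (2), for all large $n$, independently of $\mathbf A'$,

$$\pi_s(\hat p_n,F',i_a)\le\theta+\frac1m-\delta+s^2n^{-1/3}.$$

This violates (3) once $2s^2n^{-1/3}<\delta$. ∎

**Proposition 5** *For each $r\ge1$, the class of distributions determined at rank $r$ has a deadline rule.*

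**Proof:** Enumerate the locks of rank $r$ as $\ell_1,\ell_2,\dots$. Let $S_n$ be the first nonempty set among $S_{\ell_1,n},\dots,S_{\ell_n,n}$, or the empty set if there is none. Define $D(t,x)$ as the least $n\ge x$ such that

- $x\in content(\bar t_n)$, or
- no tuple in $S_n$ has $x$ in all of its members.

Both conditions are decidable from $x$ and $\bar t_n$.

Let $p$ be determined at rank $r$, let $t$ be typical, and let $\ell$ be the first lock with $K_\ell(p)\ne\emptyset$. Apply Proposition 4(ii), with $U=\emptyset$, to the finitely many earlier locks, and apply Proposition 4(i) to $\ell$. We obtain $n_0$ such that

$$S_n=S_{\ell,n}\supseteq K_\ell(p)\qquad(n\ge n_0).$$

If $x\in L(p)$, then $x$ occurs, so $D(t,x)$ is finite. If $x\notin L(p)$, then the open set $\{\mathbf A:x\notin\bigcap_aA_a\}$ contains $K_\ell(p)$. By Proposition 4(ii), it eventually contains $S_n$, so again $D(t,x)$ is finite.

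Finally, let $x\in L(p)$ and $x\ge n_0$. For every $n\ge x$, the set $S_n$ contains a tuple whose intersection is $L(p)$. The second condition thus never holds, and $\tau_x\le D(t,x)$. ∎

We can now state the two characterizations.

**Theorem 1** *For every class $\mathcal C$ of distributions, with i.i.d. input, the following are equivalent.*

(a) *Some learner is general for $\mathcal C$ with probability greater than $1/2$.*

(b) *$\mathcal C$ has a deadline rule.*

(c) *$\mathcal C$ has a lower-bound estimator.*

(d) *$\mathcal C$ has an isolated recognizer.*

(e) *Some deterministic learner is general for $\mathcal C$ w.p.o.*

*When they hold, the recognizer and the learner can be taken to be window-based.*

**Proof:** Corollary 1 with $k=1$ and Proposition 5 show that (a) implies (b). Propositions 1 and 2 lead from (b) through (c) and (d) to (e), and (e) implies (a). ∎

**Theorem 2** *For every class $\mathcal C$ of distributions, with i.i.d. input, and every $k\ge1$, the following are equivalent.*

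(a) *Some learner is general for $\mathcal C$ with probability greater than $1/(k+1)$.*

(b) *$\mathcal C$ is a union of $k$ classes, each of which has a deadline rule.*

(c) *Some learner is general for $\mathcal C$ with probability at least $1/k$.*

**Proof:** Given (a), group the members of $\mathcal C$ by a rank at which they are determined. Corollary 1 and Proposition 5 give (b). Given (b), choose uniformly at random among the $k$ learners provided by Theorem 1. This gives (c), which implies (a). ∎

Every level of this hierarchy occurs. Let $\mathcal H_j$ consist of the distributions whose support omits exactly $j$ strings. The corresponding families serve a similar purpose in [CPT25].

**Proposition 6** *For $\mathcal H_0\cup\dots\cup\mathcal H_k$, some learner is general with probability at least $1/(k+1)$, and none is general with probability greater than $1/(k+1)$.*

**Proof:** A deadline rule for $\mathcal H_j$ waits until at most $j$ strings of $[x]$ remain unseen. The first assertion follows from Theorem 2.

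Suppose that $M$ is general with probability greater than $\theta=1/(k+1)$. Let $F$ list the cofinite languages without repetition, with $\mathbb N\setminus E$ at index $i_E$. The distributions that vanish on $E$ form a complete space $\Delta_E$ under the total variation metric. If $|E|\le k$, this space is covered by the nowhere dense sets $\Delta_{E\cup\{x\}}$, $x\notin E$, and the closed sets

$$\{p\in\Delta_E:\pi_s(p,F,i_E)\ge\theta+1/m\text{ for all }s\ge m\},\qquad m\ge1.$$

By the Baire category theorem, every nonempty open subset $U$ of $\Delta_E$ has a nonempty open subset $U'$ inside one of these closed sets. For large $x\notin E$, the set $U'$ meets $\Delta_{E\cup\{x\}}$, and we can repeat the argument in the intersection. Starting from $E=\emptyset$, after $k+1$ rounds we obtain a distribution for which $k+1$ different outputs each have probability greater than $\theta$ at one stage. This is impossible. ∎

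## 5 Variations

The hypothesis of Theorem 1 can be weakened considerably. Call a family *finite* if it has finitely many distinct members, and an *antichain* if $F_i\not\subseteq F_j$ whenever $i\ne j$. Each kind can be learned from all texts by one simple machine. For antichains, guess the first index $i\le n$ consistent with the data. For finite families, guess the first consistent index $i\le n$ for which $F_i\cap[n]$ is minimal under inclusion among the consistent ones. Kapur and Bilardi [KB92b] showed that the families learnable from text cannot be learned uniformly. In our model, merely combining these two machines requires as much as learning every family.

**Theorem 3** *Suppose that the support of each $p\in\mathcal C$ is infinite and co-infinite. Let $M$ be a learner with $s_M(F,p)>1/2$ whenever $p\in\mathcal C$ and $F$ is a finite family or an antichain containing $L(p)$. Then $\mathcal C$ has a deadline rule, and hence a learner that is general w.p.o.*

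**Proof:** Take $k=1$. By Proposition 5, it suffices to show that each $p\in\mathcal C$ is determined at rank 1.

Follow the proof of Proposition 3 with $r=0$, replacing the sets $Z_j$ by the sets $\{F\in X:F_j\subseteq F_{j'}\}$ for $j\ne j'$. These are closed, and they are nowhere dense because $L(p)$ is infinite and co-infinite. A family outside all of them is an antichain, so it lies in some $Y_{m'}$. The proof therefore gives a lock of rank 1 with $L(p)\in K_\ell(p)$.

Now let $\ell=(\sigma,i_1,m)$ be any lock of rank 1, and suppose that $A\in K_\ell(p)$ with $A\ne L(p)$. Choose $F\in X_\ell(A)$ with $F_j=L(p)$ for all $j$ greater than the size of $\sigma$. This family is finite, so with probability greater than $1/2$ the learner converges to an index other than $i_1$. Hence $\limsup_s\pi_s(p,F,i_1)<1/2$, contrary to (K3). ∎

One might suspect that Theorems 1 and 2 depend on the learner's inability to compare hypotheses by inclusion. They do not.

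**Proposition 7** *Theorems 1 and 2 remain true if learners may also ask whether $F_i\subseteq F_j$.*

**Proof:** We embed $F$ in a family whose inclusions can be decided by membership queries to $F$. For $y<x$, let $d(x,y)$ be the largest $d\le x$ such that $x$ and $y$ belong to the same sets among $F_1,\dots,F_d$. For $x\ge2$, let $y(x)$ be the least $y<x$ maximizing $d(x,y)$. For $i,s\ge1$, let $G_{i,s}$ agree with $F_i$ on $[s]$, and for $x>s$ put

$$x\in G_{i,s}\iff y(x)\in G_{i,s}.$$

By induction on $x$, the inclusion $G_{i,s}\subseteq G_{j,s'}$ holds if and only if it holds on $[\max(s,s')]$. Both kinds of query about $G$ can thus be answered.

Given $i$, choose $s\ge i$ so large that every pattern of membership in $F_1,\dots,F_i$ that occurs at all occurs in $[s]$. For $x>s$, the strings $x$ and $y(x)$ then have the same pattern, and induction gives $G_{i,s}=F_i$. So $G$ contains every member of $F$.

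Run the given learner on $G$. At stage $n$, output the least $i\le n$, if any, such that $F_i$ agrees on $[n]$ with the language it guesses. This uses only membership queries to $F$. When $F$ contains the target, it succeeds whenever the simulated learner does. ∎

The argument also applies when the input contains errors, or information such as meanings and contexts. Let each $p\in\mathcal C$ be a distribution on coded observations, and let it be assigned an arbitrary target language $\Lambda(p)$. Replace $L(p)$ by $\Lambda(p)$ in the definition of success and in Definition 1.

**Proposition 8** *In this setting, some learner is general with probability greater than $1/2$ if and only if there is an algorithm, without oracle, that labels finitely many strings at each stage and has the following property. For every $p\in\mathcal C$, w.p.o., all labels agree with $\Lambda(p)$ from some stage on, and each string is labeled at all sufficiently late stages.*

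**Proof:** Take $k=1$, omit (K2), and omit the condition on $content(\bar t_n)$ from $S_{\ell,n}$. Propositions 3 and 4 keep their proofs, with $\Lambda(p)$ as the target. As in Corollary 1, some set $K_\ell(p)$ of rank 1 is nonempty, and every nonempty one equals $\{\Lambda(p)\}$. Define $S_n$ as in Proposition 5. When it is nonempty, label each $x\le n$ on which all its members agree. Proposition 4 gives the required property. Conversely, given the labels, guess the least $i\le n$ such that $F_i$ agrees with them. ∎

We return to positive data and ask when the lower bounds can be fixed in advance. This is not always possible. Consider the distributions with infinite support that are nonincreasing on their support, an assumption taken from [KB92a]. They can decay arbitrarily fast. Nevertheless, by (1), they have a lower-bound estimator: given $x$, wait for the first string $y>x$ and output $1/(y^2\tau_y)$.

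Two closure conditions rule out such examples. The first is that the assumption places no constraint on finite languages. The second is that it continues to hold when strings are removed from the language, that is, $p(\cdot\mid A)\in\mathcal C$ whenever $p\in\mathcal C$ and $p(A)>0$. We then say that $\mathcal C$ is *closed under conditioning*.

**Theorem 4** *Suppose that $\mathcal C$ contains every finitely supported distribution and is closed under conditioning. Then the conditions of Theorem 1 hold if and only if there is a computable function $q$, with positive rational values, such that every $p\in\mathcal C$ has $p(x)\ge q(x)$ for all but finitely many $x\in L(p)$.*

**Proof:** Such a function is a lower-bound estimator. Conversely, let $D$ be a deadline rule for $\mathcal C$, and fix $x\ge2$. On the compact simplex of distributions supported in $[x-1]$, the function

$$f_N(p)=\Pr\nolimits_p[D(t,x)\le N]$$

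is a polynomial computable from $x$ and $N$. These functions increase pointwise to 1. By compactness, $f_N>1/2$ on the whole simplex for some $N$. The least such value $N(x)$ is computable, since the first-order theory of the reals is decidable. Put $q(x)=2^{-x}/N(x)$ and $q(1)=1$.

Suppose that some $p\in\mathcal C$ has $0<p(x)<q(x)$ for infinitely many $x$. Fix $x_0\in L(p)$. Among these strings, choose $x_1<x_2<\cdots$, all greater than $x_0$, with $p(x_{j+1})\le p(x_j)/2$ for $j\ge1$. Let $p'\in\mathcal C$ be $p$ conditioned on $\{x_0,x_1,\dots\}$.

Under $p'$, the strings $y\ge x_j$ have total probability at most $2p(x_j)/p(x_0)$. The probability that one of them occurs in the first $N(x_j)$ stages is therefore at most $2^{1-x_j}/p(x_0)$, which tends to 0. Given that none occurs, those stages are independent samples from a distribution supported in $[x_j-1]$. Hence, for all large $j$,

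$$\Pr\nolimits_{p'}[D(t,x_j)\le N(x_j)<\tau_{x_j}]\ge1/4.$$

With probability at least $1/4$, infinitely many of these events occur. This contradicts Definition 3. ∎

## 6 Limits of the Equivalence

The locking argument offers the learner arbitrary supersets of the target as competing hypotheses, including cofinite ones. This part of Definition 1 cannot be dropped.

**Proposition 9** *There is a class $\mathcal G$ of distributions with no deadline rule, and a learner $M$, such that $s_M(F,p)=1$ whenever $p\in\mathcal G$ and $F$ is a family of co-infinite languages containing $L(p)$.*

**Proof:** For a co-infinite language $A$, let $g_A(x)$ be the least string above $x$ that is outside $A$. Let $\mathcal G$ consist of the distributions with co-infinite support $L$ such that $p(x)\ge4^{-g_L(x)}$ for all but finitely many $x\in L$. Use $4^{-g_A(u)}$ in place of $q(t,u)$ in Figure 1. The proof of Proposition 2 then gives the learner.

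Suppose $D$ is a deadline rule for $\mathcal G$. We choose intervals $[u_j,v_j)$, with $v_0=2$ and $u_j=v_{j-1}+1$. The distribution $p$ gives mass $4^{-v_j}$ to each string of the $j$th interval, and all remaining mass to the string 1. Let $p_j$ be defined in the same way from the first $j-1$ intervals. All these distributions belong to $\mathcal G$.

Given $p_j$, choose $N_j$ such that $\Pr_{p_j}[D(t,u_j)\le N_j]\ge3/4$. Then choose $v_j>u_j$ with $2^{1-v_j}\le1/(4N_j)$. The total variation distance between $p$ and $p_j$ is at most $\sum_{l\ge j}v_l4^{-v_l}\le2^{1-v_j}$. Since $u_j$ never occurs under $p_j$,

$$\Pr\nolimits_p[D(t,u_j)\le N_j<\tau_{u_j}]\ge1/2$$

for every $j$. With probability at least $1/2$, infinitely many strings of $L(p)$ miss their deadlines, a contradiction. ∎

We next drop independence. A *source* is a stationary ergodic process with values in $\mathbb N$. Its language is the set of strings of positive probability, and w.p.o. these are exactly the strings that occur. Definitions 1–3 apply unchanged to classes of sources. So does the passage from recognizers to learners in Proposition 2. One further part of Theorem 1 survives.

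**Theorem 5** *A class of stationary ergodic sources has an isolated recognizer if and only if it has a deadline rule.*

**Proof:** Given a deadline rule, output 0 at stage $n$ exactly when $content(\bar t_n)\not\subseteq A$, or some $x\in A\cap[n]$ has $D(t,x)\le n<\tau_x$. If $A$ is the language of the source, then w.p.o. only finitely many strings cause a 0, each at finitely many stages. Otherwise, w.p.o. the output is eventually always 0.

Conversely, let $R$ be an isolated recognizer. Slow it down as in Section 4, emitting 0 whenever the simulation has produced a new 0. We may then assume that its first $s$ outputs depend on $A$ only through $A\cap[s]$.

Say that $A$ *passes* $(m,s)$ at position $j\ge0$ if $R^A$, run on $t_{j+1},t_{j+2},\dots$, outputs no 0 at stages $m,\dots,s$. Let $K_m$ be the set of languages $A$ such that, for all $s\ge m$ and $N\ge1$, $A$ passes $(m,s)$ at no fewer than $N/2-m$ of the positions $j<N$. Let $S_{m,n}$ be defined by the same conditions, restricted to $s+N\le n$. The sets $S_{m,n}$ are closed, are computable from $\bar t_n$, and decrease to $K_m$. By compactness, they approximate $K_m$ in the sense of Proposition 4(i) and (ii).

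Let $L$ be the language of the source. Choose $m_0$ such that, with probability greater than $1/2$, $R^L$ outputs no 0 from stage $m_0$ on. By the ergodic theorem, w.p.o. this event holds at a limiting fraction of positions greater than $1/2$. There is then a constant $c$, depending on $t$, such that it holds at no fewer than $N/2-c$ of the first $N$ positions, for all $N$. Hence $L\in K_m$ for $m\ge\max(m_0,c)$.

As $A$, $m$ and $s$ vary, there are only countably many distinct events "$A$ passes $(m,s)$ at position 0". W.p.o., all of their frequencies converge to their probabilities simultaneously. For every $A\ne L$ and every $m$, some $s$ makes this probability less than $1/2$. Hence, w.p.o., $K_m\subseteq\{L\}$ for all $m$.

The proof of Proposition 5 now applies with $r=1$, and with $K_m$ and $S_{m,n}$ in place of $K_{\ell_m}(p)$ and $S_{\ell_m,n}$. ∎

Learners, however, can now do more than isolated recognizers. In the following example, infinitely many grammatical strings may be late. Which ones are late is decided at random, so a fixed hypothesis is unlikely to predict them. The learner uses its hypotheses to select the absences that deserve attention.

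**Theorem 6** *There is a class of stationary ergodic sources that has a learner general w.p.o., but no deadline rule and no isolated recognizer.*

**Proof:** For $j\ge1$, let $I_j=\{2^j,\dots,2^{j+1}-1\}$. Given $\rho_j\in[0,1]$, let $Z_j(1),Z_j(2),\dots$ be a Markov chain that starts uniformly in $I_j$. At each step it is redrawn uniformly with probability $\rho_j$, and is otherwise unchanged. Let $W_1,W_2,\dots$ be i.i.d. with $\Pr[W_n=x]=2^{-x}$. All these processes are independent. Put

$$t_n=\begin{cases}1&\text{if }W_n=Z_j(n)\text{ for some }j,\\ W_n&\text{otherwise.}\end{cases}$$

Thus one string of each block is suppressed at each time.

Let $\mathcal A$ consist of these processes with all $\rho_j>0$. Their language is $\mathbb N$. Let $\mathcal B$ consist of the processes in which, for some $a\ge1$, we have $\rho_j>0$ for $j<a$, while for $j\ge a$ the chain $Z_j$ is replaced by a constant $z_j\in I_j$. Their language is $\mathbb N\setminus\{z_j:j\ge a\}$. In both cases every component is stationary and mixing. Countable independent products and factors preserve these properties, so all these processes are sources. We consider the class $\mathcal A\cup\mathcal B$.

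**Claim 1** *Some learner is general for $\mathcal A\cup\mathcal B$ w.p.o.*

**Proof:** A deadline rule for $\mathcal A$ simply waits for $x$. A deadline rule for $\mathcal B$ stops at once for $x=1$, and for $x\in I_j$ waits until at most one string of $I_j$ is unseen. By Theorem 5 and Proposition 2, there are learners $M_{\mathcal A}$ and $M_{\mathcal B}$, general w.p.o. for the respective classes, that complete every stage on every input. It suffices to decide in the limit which one to follow.

For each index $i$, let $x_i$ be the least string outside $F_i$ that is at least $2^i$, if there is one. Say that $i$ *raises an alarm* at stage $n$ if $x_i$ exists and

$$x_i2^{x_i+1}\le n<\tau_{x_i}.$$

This requires $i\le x_i\le n$, so finitely many queries determine whether any index raises an alarm. Follow $M_{\mathcal B}$ at stages with an alarm and $M_{\mathcal A}$ at the others.

If the source is in $\mathcal B$ and its language is $F_i$, then $i$ raises an alarm at all late stages.

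Suppose the source is in $\mathcal A$. Let $x\in I_j$ and $T=x2^{x+1}$. The expected number of times $n\le T$ with $Z_j(n)=x$ is $T2^{-j}$. By Markov's inequality, this number exceeds $T/2$ with probability at most $2^{1-j}$. When it does not, the conditional probability, given the chains, that $x$ is absent up to time $T$ is at most $(1-2^{-x})^{T/2}\le e^{-x}\le2^{-j}$. Thus $\Pr[\tau_x>T]\le3\cdot2^{-j}$.

The string $x_i$ lies in a block $I_j$ with $j\ge i$, so the probability that $i$ ever raises an alarm is at most $3\cdot2^{-i}$. By the Borel–Cantelli lemma, w.p.o. only finitely many indices do. Each of them stops when $x_i$ occurs, so the alarms eventually cease. ∎

**Claim 2** *The class $\mathcal A\cup\mathcal B$ has no deadline rule.*

**Proof:** Suppose $D$ is one. We choose integers $N_1\le N_2\le\cdots$ inductively and set $\rho_a=2^{-a}/(4N_a)$.

Given $\rho_1,\dots,\rho_{a-1}$, let $Q_a$ be the law of the process with these rates and with $\rho_j=0$ for $j\ge a$. It is a mixture of sources in $\mathcal B$. Under $Q_a$, therefore, w.p.o. all deadlines are finite and the string $Z_a(1)$ never occurs. Choose $N_a$, no smaller than its predecessors, so that the event

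$$E_a:\quad D(t,x)\le N_a<\tau_x\ \text{ for some }x\in I_a$$

has $Q_a$-probability at least $3/4$. This event depends only on the first $N_a$ strings.

Let $Q\in\mathcal A$ be the source with all the rates so chosen. The probability that some chain $Z_j$ with $j\ge a$ is redrawn during the first $N_a$ steps is at most $N_a\sum_{j\ge a}\rho_j\le1/4$. Under the natural coupling, $Q$ and $Q_a$ produce the same first $N_a$ strings unless this happens. Hence $Q(E_a)\ge1/2$ for every $a$. With probability at least $1/2$, infinitely many strings miss their deadlines, although the language is $\mathbb N$. ∎

By Theorem 5, the class has no isolated recognizer either. ∎

## 7 Conclusion

For i.i.d. input, an assumption lets one oracle algorithm learn every family exactly when it lets the text be turned into an informant with finitely many errors. Two features of the learner of Kapur and Bilardi, testing languages in isolation and waiting for individual strings, therefore cost nothing among general learners, provided that the windows may depend on the input. For stationary ergodic input, isolation is a real restriction.

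Two questions remain. We have not characterized general learnability for ergodic sources, where Theorem 6 shows that a different condition is needed. We have also not treated learners that receive programs for a family and need only handle recursive languages. Our proof uses the compactness of the space of all languages, and it does not apply to that setting.

## References

[Ang80] D. Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.

[Ang88] D. Angluin. Identifying languages from stochastic examples. Technical Report 614, Yale University, 1988.

[BB75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[BBP12] V. Brattka, M. de Brecht, and A. Pauly. Closed choice and a uniform low basis theorem. *Annals of Pure and Applied Logic*, 163:986–1008, 2012.

[CKP26] M. Charikar, J. Kleinberg, and C. Pabbaraju. Globally consistent coloring schemes for language identification. arXiv:2607.11606, 2026.

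[CL09] A. Clark and S. Lappin. Another look at indirect negative evidence. In *EACL Workshop on Cognitive Aspects of Computational Language Acquisition*, 2009.

[CPT25] M. Charikar, C. Pabbaraju, and A. Tewari. A characterization of list language identification in the limit. arXiv:2511.04103, 2025.

[DP94] A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Annals of Statistics*, 22:106–117, 1994.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[Hor69] J. J. Horning. *A Study of Grammatical Inference*. PhD thesis, Stanford University, 1969.

[KB92a] S. Kapur and G. Bilardi. Language learning from stochastic input. In *Proceedings of the Fifth Annual Workshop on Computational Learning Theory*, 1992.

[KB92b] S. Kapur and G. Bilardi. On uniform learnability of language families. *Information Processing Letters*, 44:35–38, 1992.

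[KM24] J. Kleinberg and S. Mullainathan. Language generation in the limit. In *Advances in Neural Information Processing Systems 37*, 2024.

[OSW86] D. Osherson, M. Stob, and S. Weinstein. *Systems That Learn*. MIT Press, 1986.

[Pit89] L. Pitt. Probabilistic inductive inference. *Journal of the ACM*, 36:383–433, 1989.
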